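# Training the ⟨cls⟩ Embedding Provably Changes Which Tokens Attention Selects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one-layer attention classifier with trainable token embeddings, the embedding $p$ of the ⟨cls⟩ token is redundant: freezing it does not shrink the function class. We show that it nevertheless decides what is learned. We study gradient flow on long sequences in which several keywords predict the label and all other tokens are rare. If $p$ is trained and the keyword statistics are label-symmetric, the loss falls in one abrupt step, after which every sequence attends to its most frequent keyword. We compute the resulting logits and the norm of $p$ to leading order. If $p$ is frozen, the loss descends a staircase, and the embeddings follow the primal–dual algorithm for hitting set. With at most $r$ keywords per sequence, the number of selected tokens is then within a factor $r$ of the minimum. On suitable datasets with $N$ keywords, the frozen model selects $4$ of them and the fully trained model selects $N-2$.

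## 1 Introduction

Wu, Shevchenko, Oymak and Mondelli [13] study the classifier
$$f(X)=\frac{\sum_{i=1}^T\exp(p^\top E_{x_i})\,E_{x_i}^\top v}{\sum_{i=1}^T\exp(p^\top E_{x_i})},\tag{1}$$
where $E_s$ is the embedding of token $s$, $p$ is the ⟨cls⟩ embedding, and $v$ is a fixed output vector. They take one gradient step on all embeddings and then train $p$ alone. When each sequence has exactly one important token, they prove that the limiting direction of $p$, if it exists, selects that token.

A review usually contains several words that reveal its sentiment, so attention has a choice to make. One might expect $p$ to play no part in that choice. For any fixed $p$ not parallel to $v$, the token embeddings can already realize all pairs $(p^\top E_s,v^\top E_s)$. We therefore ask:

> *Among several perfectly predictive tokens, which one does attention select?*
>
> *Does the answer depend on whether the redundant vector $p$ is trained?*

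We answer both questions for long contexts, training all token embeddings from random initialization.

- With $p$ trained on label-symmetric data, each sequence selects its most frequent keyword. All these keywords are learned at the same rescaled time, and their logits form an explicit ladder (Theorem 4.1).
- With $p$ frozen, a keyword gains only from sequences that are not yet fitted. Gradient flow selects a nearly smallest set of keywords that meets every sequence. The guarantee needs only polynomial context length and extends to infinite time (Theorem 4.2).
- The two selected sets can differ in size by a factor of order $N$ (Corollary 4.3).

## 2 Related work

**Token selection.** Max-margin selection with fixed embeddings is studied in [2]. Lu, Mao and Nayak [8] analyze sentences with one topic word, a fixed query and frozen non-topic words. They relate the score of that word to its embedding norm, and report that training the query leaves this positive relation intact. The parabola in Lemma C.1 is a long-context form of their relation. Varre, Rofin and Flammarion [11] prove that joint training makes a single softmax one-hot. In our setting, many softmaxes compete through shared tokens.

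A preference for frequent tokens appears in other attention models [4, 10]. Vashisht and Ramaswamy [12] show that faster query–key learning sharpens attention along fixed directions. We show that training the query changes the identity of the selected tokens.

**Incremental learning and covering.** The idea that a feature activates when its accumulated gradient reaches a threshold comes from work on small initialization [7, 9]. Here the small parameter is the initial attention $1/T$. The covering algorithm and its duality argument are classical [3, 5]. The conservation law in Appendix B is the balancedness identity for linear networks [1].

## 3 Problem setup

**Data model.** The dataset has $n$ pairs $(X,y)$ with $y\in\{\pm1\}$, over a vocabulary $\mathcal S$. We write $\widehat{\mathbb E}$ for the average over the dataset.

**Assumption 1.** Each sequence consists of $T$ distinct tokens. The vocabulary splits into a set $\mathcal I$ of $N$ *keywords* and a set of *fillers*. A keyword $s$ occurs with only one label $y_s$. A filler occurs in at most $\nu n$ sequences. Every sequence contains between $1$ and $r<T$ keywords.

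The *pattern* of $X$ is $X\cap\mathcal I$. Its *weight* $w_e$ is the fraction of sequences with pattern $e$, and $w$ is the smallest weight of a pattern that occurs. The *frequency* of a keyword is $\omega_s=\sum_{e\ni s}w_e$. It equals $T|\alpha_s|$, where $\alpha_s$ is the average signed frequency of [13].

**Architecture.** We use (1) with $\|v\|_2=1$. We call $a_s=p^\top E_s$ the *logit* of $s$ and $b_s=v^\top E_s$ its *value*. For keywords, put $\beta_s=y_sb_s$. As in [13], the tokens *selected* in $X$ are those with the largest logit.

Let $\mathrm{OPT}$ be the least number of keywords needed to meet every pattern. If $\nu N<w$, then $N$ fillers cannot meet all sequences with a given pattern. Every model then selects at least $\mathrm{OPT}$ tokens in total.

**Optimization problem.** We run gradient flow on $\mathcal L=\widehat{\mathbb E}\log(1+e^{-yf(X)})$ from independent $E_s^0\sim\mathcal N(0,I/d)$. All token embeddings, including those of fillers, are trained. In the *trained* case, $p$ follows the same flow from an independent $p^0\sim\mathcal N(0,I/d)$. In the *frozen* case, $p$ is a fixed unit vector orthogonal to $v$.

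## 4 Main theoretical results

### 4.1 A trained ⟨cls⟩ embedding selects the most frequent keyword

**Assumption 2.** There is a bijection $s\mapsto\bar s$ from positive to negative keywords that preserves patterns and their weights. The positive keywords have distinct frequencies.

The *leader* $h(e)$ of a pattern is its most frequent keyword. List the positive leaders as $h_1,\dots,h_k$ in decreasing order of frequency. Define $0=\gamma_0<\gamma_1<\cdots$ by
$$\gamma_j=\gamma_{j-1}+2/\gamma_j.\tag{2}$$

**Theorem 4.1.** *Fix patterns and weights satisfying Assumption 2. There are $\tau_*,C>0$, depending only on them, with the following property. Given $\varepsilon,\delta>0$, take $T$ large enough, then any dataset satisfying Assumption 1 with $\nu$ small enough, and then $d$ large enough. In the trained case, with probability at least $1-\delta$:*

1. *For $t\le(\tau_*-\varepsilon)T$, we have $\mathcal L(t)\ge\log2-\varepsilon$.*
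2. *For $(\tau_*+\varepsilon)T\le t\le T^{\log T}$, we have $\mathcal L(t)\le t^{-1+\varepsilon}$, and every sequence puts attention at least $1-\varepsilon$ on its leader.*
3. *On the latter interval, for $s\in\{h_j,\bar h_j\}$,*
$$\Big|\frac{\beta_s}{\log t}-1\Big|\le\varepsilon,\qquad\Big|\frac{a_s}{\log T}-\sqrt{\frac{\gamma_k}{\gamma_j}}\Big|\le\varepsilon,\qquad\Big|\frac{\|p\|_2^2}{\log T}-\gamma_k\Big|\le\varepsilon.$$
*Every other token has $|b_s|\le C$ and $a_s\le C\sqrt{\log T}$.*

All leaders thus have nearly the same absolute value, and their logits are separated by multiples of $\log T$. The model acts as a decision list ordered by frequency. To leading order, the logit of a leader depends only on its rank and on $k$.

*Proof sketch.* During the initial plateau, the projections of the keywords on $p/\|p\|_2$ become ordered by frequency. The most frequent keyword then grows together with $p$, until $\|p\|_2$ has order $\sqrt{\log T}$. The direction of $p$ stops changing, while its norm magnifies all the earlier gaps. The other leaders follow in that order within time $o(T)$. Each one enlarges $p$ and so lifts the logits of its predecessors, which produces (2). The full proof is in Appendix B.

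Label symmetry serves only to keep $p$ orthogonal to $v$. Suppose instead that $\dot p$ is projected onto $v^\perp$, which amounts to using separate key and value embeddings. The same proof then covers arbitrary patterns with distinct frequencies. The leaders of both classes form one list, and the $2$ in (2) becomes $1$.

### 4.2 A frozen ⟨cls⟩ embedding selects a nearly smallest set of keywords

Consider the following form of the primal–dual algorithm. Each pattern has a variable $x_e^*(\tau)$, which starts at $0$ and grows at rate $w_e$. The *load* of a keyword is $\Lambda_s^*=\sum_{e\ni s}x_e^*$. When a load reaches $1$, that keyword becomes *tight* and all patterns containing it stop growing. Let $\tau_e\le1/w_e$ be the time at which $e$ stops.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Under Assumption 1, suppose that*
$$\epsilon:=\nu+T^{-1/3}\log T+\sqrt{2\log(4|\mathcal S|/\delta)/d}\ \le\ cw/N^3.$$
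*Put $\bar t=\infty$ if $\log n\le T^{1/3}/8$, and $\bar t=\exp(T^{1/3})$ otherwise. In the frozen case, with probability at least $1-\delta$:*

1. *For every keyword $s$ and all $t<\bar t$,*
$$\Big|\operatorname{erf}\Big(\frac{\beta_s(t)}{\sqrt2}\Big)-\Lambda_s^*\Big(\frac t{\sqrt{2\pi}\,T}\Big)\Big|\le C_{N,w}\,\epsilon.$$
2. *The set $H$ of tokens with $\sup_{t<\bar t}|b_s(t)|>\sqrt{2\log(4N)}$ satisfies $|H|\le r\cdot\mathrm{OPT}$.*
3. *All selected tokens lie in $H$ for $8T/w\le t\le\exp(T^{1/3})$. If $\bar t=\infty$, then as $t\to\infty$ the loss tends to $0$ and the attention on $H$ tends to $1$ in every sequence.*
4. *For fixed patterns and weights and fixed $\tau\notin\{\tau_e\}$, as $\epsilon\to0$,*
$$\mathcal L(\sqrt{2\pi}\,T\tau)\to\log2\sum_{e:\,\tau_e>\tau}w_e.$$

Linearizing item 1 at small times gives $b_s\approx t\alpha_s/2$, which is the one-step formula of [13]. At later times, the values record the loads of the algorithm. Under the Unique Games Conjecture, no polynomial-time algorithm improves the factor $r$ by a constant unless $\mathrm P=\mathrm{NP}$ [6].

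*Proof sketch.* Assign to each sequence the time integral of its loss derivative divided by its softmax denominator. These integrals behave as the variables of the algorithm. The slack in the constraint of $s$ is, up to a small error, $e^{-a_s}$ times the normalized Gaussian Mills ratio of $\beta_s$. Hence loads cannot appreciably exceed $1$, and a sequence keeps contributing until one of its keywords is almost tight. A bound on the total change of the logits prevents discarded tokens from returning later. The full proof is in Appendix C.

### 4.3 The two selections can be far apart

**Corollary 4.3.** *For every even $N\ge10$, there are datasets with $N$ keywords, $r=2$ and $\mathrm{OPT}=4$ such that, with high probability for large $d$ and throughout $T^2\le t\le T^{\log T}$, the frozen model selects exactly $4$ tokens and the trained model selects exactly $N-2$.*

*Proof.* Write $N=2l+4$, and take positive keywords $h,h',s_1,\dots,s_l$. Give $\{h,s_i\}$ weight $(l+i)u$ and $\{s_i,h'\}$ weight $u$. Mirror this for the negative class, and choose $u$ to normalize the weights. Take $T$ large, and repeat the patterns with fresh fillers to make $\nu$ small.

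We have $\omega_h>\omega_{s_l}>\dots>\omega_{s_1}>\omega_{h'}$. Every keyword except $h'$ and its mirror is therefore a leader, and Theorem 4.1 applies.

In the primal–dual algorithm, the load of $s_i$ never exceeds $(l+i)/\sum_j(l+j)+1/l\le7/9$. Since $\operatorname{erf}(\sqrt{\log(4N)})>7/9$, item 1 of Theorem 4.2 confines $H$ to $h,h'$ and their mirrors. Item 3 finishes the proof. ∎

## 5 Conclusions and limitations

Training a vector that adds no expressive power changes both the learning curve and the features that attention uses.

Our results concern noiseless keywords, rare fillers and gradient flow, and we report no experiments. Theorem 4.1 is asymptotic, with no explicit bounds on $T$, $\nu$ or $d$. It covers a superpolynomial horizon, and does not identify the limit $t\to\infty$. Without label symmetry or projection, $p^\top v$ couples logits to values, and we do not determine the selection in that case.

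## References

[1] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.

[2] D. Ataee Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. NeurIPS, 2023.

[3] R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. J. Algorithms, 1981.

[4] Z.-A. Chen, P. Lin, Z.-Q. J. Xu, T. Luo. Focus and dilution: the multi-stage learning process of attention. arXiv:2605.01199.

[5] M. Goemans, D. Williamson. The primal-dual method for approximation algorithms and its application to network design problems. In *Approximation Algorithms for NP-Hard Problems*, 1997.

[6] S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. J. Comput. Syst. Sci., 2008.

[7] D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. arXiv:2506.06489.

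[8] H. Lu, Y. Mao, A. Nayak. On the dynamics of training attention models. ICLR, 2021.

[9] S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS, 2023.

[10] Y. Tian, Y. Wang, B. Chen, S. Du. Scan and snap: understanding training dynamics and token composition in 1-layer transformer. NeurIPS, 2023.

[11] A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.

[12] R. Vashisht, H. G. Ramaswamy. Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776.

[13] D. Wu, A. Shevchenko, S. Oymak, M. Mondelli. Attention with trained embeddings provably selects important tokens. arXiv:2505.17282.

## Appendix

**Additional notation.** For a pair $(X,y)$, let $m=yf(X)$, $g=1/(1+e^m)$, $Z=\sum_{s\in X}e^{a_s}$ and $q_s=\mathbf 1_{s\in X}e^{a_s}/Z$. Put
$$G_s=\widehat{\mathbb E}[gq_s],\qquad\Gamma_s=\widehat{\mathbb E}[ygq_s],\qquad A_s=\widehat{\mathbb E}[gq_s(yb_s-m)].$$
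Differentiation gives
$$-\nabla_{E_s}\mathcal L=A_sp+\Gamma_sv,\qquad-\nabla_p\mathcal L=\sum_sA_sE_s.$$
Moreover, $\sum_{s\in\mathcal S}A_s=0$, and $\Gamma_s=y_sG_s$ for keywords. The flows exist for all time, since they travel a distance at most $\sqrt{t\mathcal L(0)}$ by time $t$. For $m\ge-1$,
$$e^{-m}/4\le g\le\log(1+e^{-m})\le2g,\qquad g(1+|m|)\le2.\tag{3}$$

## A Technical lemmas

**Lemma A.1.** *If $\dot\beta_s=G_s$ on $[t',t]$ and $\beta_s(t')=x\ge\log t$, then $(\beta_s(t)-x)^2\le2+2\int_{t'}^tA_s$.*

*Proof.* Integrate $(\beta_s-x)G_s-A_s=\widehat{\mathbb E}[gq_s(m-x)]\le e^{-x}\le1/t$. ∎

The *reduced flow* is the trained flow with all filler embeddings held at $0$, started from orthonormal vectors $v,p^0,(E_s^0)_{s\in\mathcal I}$.

**Lemma A.2.** *Fix the patterns, the weights, $T$ and a finite time interval. For $\nu$ small enough and then $d$ large enough, all logits, all values and $\|p\|_2$ in the trained flow are, with arbitrarily high probability, uniformly arbitrarily close to those of the reduced flow.*

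*Proof.* The Gram matrix of $v,p,(E_s)_{s\in\mathcal S}$ satisfies a closed smooth ODE. For a fixed dataset, its initial value tends in probability to the identity as $d\to\infty$. We may therefore assume that all initial vectors are orthonormal.

Let $u(t)$ be the distance of $(p,(E_s)_{s\in\mathcal I})$ from the reduced flow. Work on an interval where $u\le1$ and the matrix of filler embeddings has moved by at most $1$ in Frobenius norm. That matrix has operator norm at most $2$, and all logits and values are $O(1)$, independently of $n$ and $\nu$.

Restricted to fillers, the vectors $A$ and $\Gamma$ have $\ell_\infty$ norm $O(\nu)$ and $\ell_1$ norm $O(1)$, hence $\ell_2$ norm $O(\sqrt\nu)$. The filler matrix thus moves by $O(\sqrt\nu)$ and contributes $O(\sqrt\nu)$ to $\dot p$. The reduced flow is orthogonal to the initial filler embeddings, so filler logits and values are $O(u+\sqrt\nu)$. Therefore $\dot u\le O(u+\sqrt\nu)$, and Grönwall's inequality concludes the proof. ∎

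## B Proof of Theorem 4.1

By Lemma A.2, it suffices to analyze the reduced flow as $T\to\infty$. In this appendix, $c,C>0$ depend only on the patterns and weights.

Let $O$ be the orthogonal map that swaps $E_s^0$ with $E_{\bar s}^0$, fixes $p^0$ and negates $v$. The map $(E_s,p)\mapsto(OE_{\bar s},Op)$ preserves the loss and the initialization. By uniqueness, $p\perp v$, $a_s=a_{\bar s}$ and $\beta_s=\beta_{\bar s}$ at all times.

Let $K$ have rows $K_s=E_s-b_sv$, viewed in the span of $p^0$ and the $E_s^0$. Then
$$a=Kp,\qquad\dot\beta_s=G_s,\qquad\dot K=Ap^\top,\qquad\dot p=K^\top A.$$
The matrix $K^\top K-pp^\top=I-2p^0(p^0)^\top$ is conserved and has operator norm $1$. Put $\rho=\|p\|_2$, $\xi=a/\rho$ and $\Pi=I-pp^\top/\rho^2$. Then $\|K\Pi\|_{\rm op}\le1$ and $\dot\xi=\rho A+K\Pi K^\top A/\rho$. Consequently,
$$\big|\|\xi\|_2^2-\rho^2\big|\le1,\qquad\|K_s\|_2\le\rho+1,\qquad\|\dot\xi-\rho A\|_2\le\|A\|_2/\rho.\tag{4}$$
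We use the subscript $j$ for the leader $h_j$ or its mirror.

### B.1 The plateau

In the time $\tau=t/T$, the vector field converges locally uniformly to that of
$$\beta_s'=\tfrac12\omega_se^{a_s},\qquad K'=Ap^\top,\qquad p'=K^\top A,\qquad A_s=\beta_s\beta_s'.\tag{5}$$
The solutions converge on compact subintervals of the lifespan $[0,\tau_*)$ of (5), and (4) also holds for (5). Logits and values are bounded on such subintervals, so $f\to0$. This proves item 1.

**Lemma B.1.** *For (5), we have $\tau_*<\infty$ and $\rho\to\infty$ as $\tau\uparrow\tau_*$. There are $c_0,C_0>0$ such that, for $\tau$ near $\tau_*$:*

- *$\xi_s-\xi_{s'}>2c_0$ whenever $\omega_s>\omega_{s'}$;*
- *$\xi_s,\beta_s>c_0$ for all $s$;*
- *$\xi_s,\beta_s<C_0$ for $s\notin\{h_1,\bar h_1\}$, and $\beta_1^2<4\rho$.*

*Proof.* In the basis $p^0,(E_s^0)$, all coordinates of $p$ and $K_s$ are nonnegative and nondecreasing. Those of $p$ are positive for $\tau>0$.

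Let $\omega_s>\omega_{s'}$, $\Delta=A_s-A_{s'}$ and $\chi=p^\top(E_s^0-E_{s'}^0)$. Then $\chi(0)=0$ and
$$\chi'=\Delta+\sum_{i\in\mathcal I}A_i\int_0^\tau A_i\chi,\qquad a_s-a_{s'}=\chi+p(\tau)^\top\int_0^\tau\Delta\,p.$$
Since $A_s\sim\omega_s^2\tau/4$ near $0$, initially $\Delta>0$. If $\Delta>0$ on $(0,\tau)$, the first equation has a nonnegative kernel and gives $\chi\ge0$. The second gives $a_s\ge a_{s'}$ on $[0,\tau]$, whence $\Delta(\tau)>0$. Thus $\Delta$ stays positive.

After any fixed positive time, all coordinates of $\int\Delta\,p$ exceed a positive constant. Hence $a_s-a_{s'}\ge c\|p\|_1\ge c\rho$. In the same way, $a_s\ge p^\top\int A_sp\ge c\rho$.

Next, $K_1^\top p^0\ge\int A_1=\beta_1^2/2$. This gives $a_1\ge\beta_1^2/2$, which forces $\tau_*<\infty$. It also gives $\rho\ge\beta_1^2/2-1$. If $\beta_1$ stayed bounded, so would every $\int A_s$, and therefore the solution of the linear equations for $(K,p)$. Hence $\beta_1$ and $\rho$ diverge.

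Finally, let $s$ be less frequent than $h_1$. Near $\tau_*$ we have $\beta_s'\le e^{-c\rho}\beta_1'$ and $\|K_s'\|_2\le\rho e^{-c\rho}\beta_1\beta_1'$. Both are integrable because $\rho\ge\beta_1^2/2-1$. ∎

### B.2 The leaders are learned in order

Fix $\tau_0$ close to $\tau_*$, and put
$$t_0=\tau_0T,\qquad\rho_0=\rho(t_0),\qquad L=\log T,\qquad B=\max_s\beta_s.$$
For large $T$, the inequalities of Lemma B.1 hold for the reduced flow at $t_0$. We write $\epsilon_0$ for bounds that can be made arbitrarily small by the choice of $\tau_0$, uniformly in large $T$. The symbol $o(1)$ refers to $T\to\infty$.

Let $[t_0,t^*]$, with $t^*\le e^{L^2}$, be the largest interval on which
$$\xi_j-\xi_s\ge c_0\ \text{ whenever }\omega_s<\omega_{h_j},\qquad\rho_0/2\le\rho\le L^{3/4},\qquad B\le\rho^5.\tag{6}$$
We show that these inequalities stay strict, so that $t^*=e^{L^2}=T^{\log T}$.

Call a function *negligible* if its absolute value is at most $C\rho^Ce^{-c\rho}\sum_sG_s$. By (6), its absolute integral is at most
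$$Ce^{-c'\rho_0}\sum_s\int e^{-c'\beta_s^{1/5}}\,d\beta_s\le\epsilon_0.$$

**Step 1: the projections are almost monotone.** Let $g_e$ and $q_{es}$ denote $g$ and $q_s$ for pattern $e$, and let $q_{e0}$ be its total attention on fillers. Define
$$\bar A_s=\sum_{e:\,h(e)=s}w_eg_eq_{es}q_{e0}\beta_s\ge0.$$
By (6), $q_{es}\le e^{-c_0\rho}q_{e,h(e)}$ for keywords $s\ne h(e)$. Also, $\beta_s-m_e=q_{e0}\beta_s+\sum_{s'\in e}q_{es'}(\beta_s-\beta_{s'})$. Hence $A_s-\bar A_s$ is negligible. For a non-leader, $\bar A_s=0$ and $G_s$ is negligible, so $\beta_s\le C_0+1$.

By (4), there is a negligible $\phi\ge0$ such that $Y=\sum_s\xi_s+\int_{t_0}^t\phi$ satisfies $\dot Y\ge\rho\|A\|_1/2$. Since $Y(t_0)\ge\rho_0/2$ and $Y\le C\rho$,
$$\int_{t_0}^t\frac{\|A\|_1}{\rho}\le C\int_{t_0}^t\frac{\dot Y}{Y^2}\le\frac C{\rho_0}.$$
Using (4) again, we obtain
$$|\xi_s(t)-\xi_s(t_0)-I_s(t)|\le\epsilon_0,\qquad I_s(t):=\int_{t_0}^t\rho\bar A_s.\tag{7}$$
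Thus $\xi$ is close to a positive, coordinatewise nondecreasing vector. By (4), $\rho$ never falls by more than $1$ below an earlier value. In particular, $\rho>\rho_0/2$. We also get $\int_{t_0}^t(|A_s|+\bar A_s)\le C\rho(t)$.

**Step 2: less frequent keywords wait.** Let $t_j$ be the first time in $[t_0,t^*]$ with $a_j=L-L^{3/4}$, or $\infty$ if there is none. Before $t_j$, each pattern led by $h_j$ has $Z\le2T$, $q_{e0}\ge1/2$ and $m_e\le CBe^{-L^{3/4}}\le1$. Therefore
$$\min(G_j,\bar A_j)\ge ce^{a_j}/T.\tag{8}$$
We always have $G_s\le2e^{a_s}/T$. So before $t_j$, both $G_s$ and $\rho\bar A_s$ are negligible for every $s$ less frequent than $h_j$. For these keywords,
$$\xi_s\le\xi_s(t_0)+\epsilon_0,\qquad\beta_s\le C_0+1.\tag{9}$$
Their logits are $O(L^{3/4})$, so the finite times $t_j$ occur in the order of their indices.

**Step 3: a learned leader stops.** Suppose $t_j$ is finite, and put $\rho_j=\rho(t_j)$. By (4), $\rho_j\ge\sqrt L/2$. At any later time with $\xi_j\ge(L+L^{3/4})/(\rho_j-1)$, we have $a_j\ge L+L^{3/4}$. Then $q_{e0}\le e^{-L^{3/4}}\le e^{-\rho}$ in the patterns led by $h_j$, so $\rho\bar A_j$ is negligible. Together with (7), this gives
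$$\xi_j(t)=(1+o(1))L/\rho_j\qquad(t\ge t_j).$$
Now evaluate (4) at $t_j$, counting each leader and its mirror:
$$\rho_j^2=(2+o(1))\sum_{i\le j}L^2/\rho_i^2+O(1).$$
By induction, $\rho_j^2/L\to\gamma_j$. Hence
$$\xi_j(t)=(1+o(1))\sqrt{L/\gamma_j}\qquad(t\ge t_j).\tag{10}$$

For $t_{j-1}\le t\le t_j$, where $t_j$ may be infinite, put $x=\xi_j^2/L$. Then $\rho^2/L=\gamma_{j-1}+2x+o(1)$, and $a_j\le L$ gives $x(\gamma_{j-1}+2x+o(1))\le1$. By (2), $x\le1/\gamma_j+o(1)$. Thus, throughout $[t_0,t^*]$,
$$\xi_j\le(1+o(1))\sqrt{L/\gamma_j},\qquad\rho=O(\sqrt L).\tag{11}$$

**Step 4: the inequalities (6) stay strict.** The bounds on $\rho$ are already strict. For the gaps, let $\omega_s<\omega_{h_j}$.

- If $s$ is a non-leader, or a leader of rank $i$ with $t\le t_{i-1}$, then (7) and (9) give $\xi_j-\xi_s\ge2c_0-\epsilon_0$.
- If $s$ has rank $i$ and $t\ge t_{i-1}\ge t_j$, then (10), (11) and $\gamma_j<\gamma_i$ give $\xi_j-\xi_s\ge c\sqrt L$.

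Before $t_1$, we have $\beta_1G_1\le2\bar A_1$, so $B^2\le C\rho$ by Step 1 and (9). After $t_1$, Lemma A.1 with $x=L^2$ gives $B\le L^2+C\sqrt\rho$, while $\rho\ge c\sqrt L$. In both cases $B<\rho^5$. Therefore $t^*=T^{\log T}$.

### B.3 The loss drops in one step

By (7), $U=\rho_0I_j/2$ is at most $a_j$. Before $t_j$, (8) gives $\dot U\ge c\rho_0^2e^U/T$. Hence
$$t_j\le t_0+CT/\rho_0^2\le(\tau_*+\varepsilon/2)T,$$
provided $\tau_0$ was chosen close enough to $\tau_*$.

After $t_k$, (4), (7) and (10) give the claims on $\rho$ and on all logits in item 3. In particular, every leader receives attention at least $T^{-o(1)}$ in the patterns it leads. The loss is nonincreasing, so (3) yields
$$(t-t_k)\mathcal L(t)\le2\int_{t_k}^t\sum_ew_eg_e\le T^{o(1)}\sum_s\beta_s(t)\le T^{o(1)}.$$
For $t\ge(\tau_*+\varepsilon)T$, we conclude that $\mathcal L(t)\le t^{-1+o(1)}$ and $m_e\ge(1-o(1))\log t$ for every $e$.

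Lemma A.1 with $x=\log t$ gives $B\le(1+o(1))\log t$. Finally, (6) gives $m_e\le q_{e,h(e)}\beta_{h(e)}+o(1)$. These bounds force $q_{e,h(e)}\to1$ and $\beta_{h(e)}/\log t\to1$, uniformly on the interval. ∎

## C Proof of Theorem 4.2

Here $C$ denotes an absolute constant, and the constant $c$ in the theorem is chosen last. The Gaussian tail bound gives $|a_s(0)|,|b_s(0)|\le\epsilon$ for all $s$, with probability at least $1-\delta$. We condition on this event. The flow is $\dot a_s=A_s$ and $\dot b_s=\Gamma_s$, so every $\beta_s$ is increasing.

Put $\kappa=\sqrt{\pi/2}$, $z_s=e^{-a_s}$, $F(x)=\operatorname{erf}(x/\sqrt2)$ and $\psi(x)=e^{x^2/2}(1-F(x))$. Then $\psi'=x\psi-1/\kappa$. For $x\ge-\epsilon$, we have $0<\kappa\psi(x)\le2$ and $|x|\psi(x)\le1$. Define
$$\lambda_X(t)=\frac1\kappa\int_0^t\frac gZ,\qquad\Lambda_s=\widehat{\mathbb E}[\mathbf 1_{s\in X}\lambda_X],\qquad D(t)=\int_0^t\widehat{\mathbb E}[|m|\dot\lambda_X].$$

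### C.1 Two estimates

**Lemma C.1.** *For every keyword, $\big|\frac d{dt}(z_s\psi(\beta_s)+\Lambda_s)\big|\le2\dot D$. Moreover,*
$$|z_s\psi(\beta_s)+\Lambda_s-1|+|z_s-e^{-\beta_s^2/2}|+|\Lambda_s-F(\beta_s)|\le C(\epsilon+D).$$

*Proof.* Let $u_s=\widehat{\mathbb E}[\mathbf 1_{s\in X}m\dot\lambda_X]$, so that $|u_s|\le\dot D$. The flow gives $z_s\dot\beta_s=\kappa\dot\Lambda_s$ and $\dot z_s=\kappa(u_s-\beta_s\dot\Lambda_s)$. Hence
$$\frac d{dt}\big(z_s\psi(\beta_s)+\Lambda_s\big)=\kappa\psi(\beta_s)u_s,\qquad\frac d{dt}\big(z_se^{\beta_s^2/2}\big)=\kappa e^{\beta_s^2/2}u_s.$$
Integrate both identities, using $\beta_s(t')^2\le\beta_s(t)^2+\epsilon^2$ for $t'\le t$. This bounds the first two terms. The bound on the third follows from the definition of $\psi$. ∎

**Lemma C.2.** *Suppose that at every time in $[0,t]$, all fillers have $a_s\le1$ and $|b_s|\le1$, and each sequence has either $m\ge2$ or all keyword logits at least $-1$. Put $B=\max(2,\max_s\beta_s(t))$ and $M=\log(TB)$. Then:*

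*(a) on $[0,t]$, $\sum_{s\in J}a_s\le5N^2M$ for every $J\subseteq\mathcal I$;*

*(b) at time $t$, every margin is at least $\log t-\log n-3M$.*

*Proof.* In either case, the keywords of a sequence receive total attention at least $1/(8TB)$. Summing $\dot\beta_s=G_s$ over keywords gives
$$\int_0^t\widehat{\mathbb E}g\le16NTB^2.\tag{12}$$
By (3), $t\mathcal L(t)\le32NTB^2$, which implies (b).

For (a), consider
$$V=\max_{J\subseteq\mathcal I}\Big(\sum_{s\in J}a_s-4M\sum_{i=1}^{|J|}(N+1-i)\Big),\qquad V(0)=0.$$
At a nonempty maximizer $J$, members have logits at least $4M(N+1-|J|)$, and the other keywords have logits at most $4M(N-|J|)$. So in any sequence meeting $J$, each token outside $J$ has attention at most $e^{1-4M}$. For almost every time,
$$\dot V=\widehat{\mathbb E}\Big[gy\sum_{s\in J,\,s'\notin J}q_sq_{s'}(b_s-b_{s'})\Big]\le2BTe^{1-4M}\,\widehat{\mathbb E}g.$$
By (12), $V\le1$. This proves (a). ∎

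### C.2 Control up to time $\exp(T^{1/3})$

Put
$$R=T^{1/3},\qquad\eta=N\epsilon/w\le c/N^2,\qquad t_1=3\sqrt{2\pi}\,T/w,\qquad t_2=e^R.$$
The hypothesis gives $R\ge N^3/(cw)$. Let $\sigma(t)$ be the largest of $|a_s|,|b_s|$ over all fillers and all times up to $t$. Let $\theta=c_1/N$, for a small absolute constant $c_1\le1/4$. We work on the largest initial subinterval of $[0,t_2]$ where $\sigma,D\le\theta$, and show that both inequalities stay strict.

On this interval, Lemma C.1 gives $a_s\ge-1$ and $\Lambda_s\le2$ for keywords. Hence $Z\ge T/e$ and $\widehat{\mathbb E}\lambda_X\le2N$. Lemmas A.1 and C.2 give $B\le R+5N\sqrt{\log(TB)}$, so $B\le2R$. Since $|m|\le\sigma+B\sum_{s\in\mathcal I}q_s$,
$$\dot D\le\sigma\,\widehat{\mathbb E}\dot\lambda_X+\frac{CR}T\sum_s\dot\beta_s.\tag{13}$$
The last term has integral at most $CNR^2/T\le CN\epsilon$.

**Before $t_1$.** By (3), filler logits and values move at speed at most $C\nu/T$. Thus $\sigma\le C\epsilon/w$, and (13) gives $D\le C\eta$. Both are less than $\theta$.

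In the time $\tau=t/(\sqrt{2\pi}T)$, we have $\lambda_X'=2Tg/Z$. For $\zeta$ equal to a large absolute multiple of $\eta$, we claim that
$$\Lambda_s\le1+\zeta,\qquad\lambda_X'\le1+\zeta,\tag{14}$$
$$\lambda_X'\ge1-\zeta\ \text{ and }\ |m|\le\zeta\qquad\text{if all keywords of $X$ have }\Lambda_s\le1-\zeta.\tag{15}$$
Claim (14) follows from Lemma C.1, because all margins and logits are at least $-C\eta$. Under the condition in (15), that lemma gives $z_s\psi(\beta_s)\ge\eta$. Thus $e^{a_s}\le2/\eta$ and $e^{a_s}|\beta_s|\le1/\eta$. As $N/(\eta T)\le\eta$, we obtain $Z=T(1+O(\eta))$ and $m=O(\eta)$, proving (15).

Loads are nondecreasing and $t_1$ corresponds to $\tau=3/w$. By (15), the set $H_1=\{s\in\mathcal I:\Lambda_s(t_1)\ge1-\zeta\}$ therefore meets every pattern.

**After $t_1$.** Let $\Delta$ and $\Delta_D$ be the increases of $\widehat{\mathbb E}\lambda_X$ and $D$ since $t_1$. For $s\in H_1$, we have $z_s\psi(\beta_s)\le C\eta$ at $t_1$. By Lemma C.1, its load gains at most $C\eta+2\Delta_D$. Summing over $H_1$ and using (13),
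$$\Delta\le N(C\eta+2\Delta_D),\qquad\Delta_D\le\theta\Delta+C\eta.$$
Hence $\Delta\le CN\eta$ and $D\le C\eta$. Fillers move at speed at most $C\,\widehat{\mathbb E}[(1+|m|)\dot\lambda_X]$, so $\sigma\le CN\eta<\theta$. All these bounds therefore hold up to $t_2$.

### C.3 Control for all later times

Suppose $\log n\le R/8$, and let $H_2=\{s\in\mathcal I:\beta_s(t_2)\ge R/8\}$. Consider the largest interval starting at $t_2$ on which all margins are at least $\frac12\log t$ and all values outside $H_2$ have changed by at most $1/2$. By Lemma C.2(b), both conditions are strict at $t_2$.

On this interval, every $s\notin H_2$ has $|b_s|\le\frac14\log t$. Therefore
$$\dot a_s\le-\tfrac14G_s\log t,\qquad|\dot b_s|\le4|\dot a_s|/\log t.$$
In particular, Lemma C.2 still applies. The sum of all logits is conserved, so
$$W(t):=\sum_{s\notin H_2}\int_{t_2}^t|\dot a_s|=\sum_{s\in H_2}\big(a_s(t)-a_s(t_2)\big)\le6N^2M.$$
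Since $W\ge0$, Lemma C.2(a) also gives $a_s\ge-6N^2M$ for $s\in H_2$. Lemma A.1 now yields $B\le\log t+5N\sqrt M$. As $T\le(\log t)^3$, it follows that $B\le2\log t$ and $M\le5\log\log t$.

By Lemma C.2(b), all margins are at least $\frac34\log t$. Integration by parts gives
$$\sum_{s\notin H_2}\int_{t_2}^t|\dot b_s|\le4\int_{t_2}^t\frac{dW(u)}{\log u}\le\frac{CN^2\log R}R\le CN^2\epsilon<\frac12.\tag{16}$$
The interval is therefore infinite.

The same estimates show that $B/\log t\to1$ and that $m/\log t\to1$ for every sequence. Values outside $H_2$ stay bounded, so the attention on $H_2\subseteq H$ tends to $1$. This proves the second part of item 3.

### C.4 Conclusion of the proof

**Item 1.** Let $x_e=\widehat{\mathbb E}[\mathbf 1_{X\cap\mathcal I=e}\lambda_X]$, and let $P\le1/w$ be the number of patterns. Let $0=\tau^0<\tau^1<\cdots$ list the at most $N$ distinct stopping times, followed by $3/w$. Put $\delta_j=\max_e\sup_{\tau\le\tau^j}|x_e-x_e^*|$, and consider the interval $[\tau^j,\tau^{j+1}]$.

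A stopped pattern contains a keyword with $\Lambda_s(\tau^j)\ge1-P\delta_j$. By (14), its variable gains at most $P\delta_j+\zeta$. A growing pattern has $x_e-x_e^*\le\delta_j+\zeta$, since $w_e\tau_e\le1$. Hence
$$\Lambda_s\le\Lambda_s^*+\delta',\qquad\delta':=P\big((P+1)\delta_j+\zeta\big).$$
For $s$ in a growing pattern $e$, we have $\Lambda_s^*(\tau)\le1-w_e(\tau^{j+1}-\tau)$. So (15) applies to $e$ while $w_e(\tau^{j+1}-\tau)\ge\delta'+\zeta$. This gives $x_e^*-x_e\le\delta_j+\delta'+2\zeta$.

Thus $\delta_{j+1}\le CP^2(\delta_j+\zeta)$, and Lemma C.1 proves item 1 up to $t_1$. On $[t_1,t_2]$, loads change by at most $CN\eta$. After $t_2$, use (16) outside $H_2$, and $F(\beta_s)\ge F(R/8)\ge1-\epsilon$ on $H_2$.

**Item 2.** Fillers have $|b_s|\le1$, so $H\subseteq\mathcal I$. Recall that $1-F(x)\le e^{-x^2/2}$ for $x\ge0$. By Lemma C.1, together with (16) when $\bar t=\infty$, the loads at $t_2$ are at least $1-\frac1{3N}$ on $H$. All keyword loads at $t_2$ are at most $1+\frac1{3N}$. For an optimal set $H^*$,
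$$\Big(1-\frac1{3N}\Big)|H|\le\sum_{s\in\mathcal I}\Lambda_s\le r\,\widehat{\mathbb E}\lambda_X\le r\sum_{s\in H^*}\Lambda_s\le\Big(1+\frac1{3N}\Big)r\cdot\mathrm{OPT}.$$
If $r\cdot\mathrm{OPT}<|H|\le N$, these two integers would differ by at most $2/3$, which is impossible.

**Item 3.** Let $t\in[t_1,t_2]$, and note that $t_1<8T/w$. Every sequence contains some $s\in H_1$, for which $1-F(\beta_s)\le C\eta$. Since $1-F(x)\ge e^{-x^2}/C$ for $x\ge0$, Lemma C.1 gives $z_s\le C\sqrt\eta\le1/(8N)$. Every token outside $H$ has $z\ge1/(4N)-C\eta>1/(8N)$, so it is not selected.

**Item 4.** By monotonicity of the loss, we may assume $\tau\le3/w$. By item 1 and (15), patterns with $\tau_e>\tau$ have margin $o(1)$ throughout $[0,\tau]$. This gives the lower bound.

For the upper bound, choose $\tau'<\tau$ with no stopping time in $[\tau',\tau]$. The variables of the stopped patterns gain $o(1)$ on that interval. Hence at some time in it, $\widehat{\mathbb E}[\mathbf 1_{\rm stopped}\,Tg/Z]=o(1)$.

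At that time, stopped sequences with $Z\le4T$ contribute $o(1)$ to the loss, by (3). Fillers and non-tight keywords contribute at most $2T$ to $Z$. So a sequence with $Z>4T$ puts at least half of its attention on tight keywords. Their $\beta_s$ diverge by item 1, and these sequences also contribute $o(1)$. Monotonicity carries the bound to time $\tau$. ∎
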